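\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1:} \emph{#2}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Neutral equations with heterogeneous memory]{Approximate controllability of neutral parabolic equations with heterogeneous memory: a sharp condition on the spatial regularity}
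\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study neutral integro-differential equations of parabolic type whose memory kernels depend on the space variable, with controls supported in an arbitrary nonempty open set. The instantaneous part is a second order strongly elliptic system in $\mathrm{L}^p$, $1<p<\infty$. The memory acts on the time derivative and on the spatial derivatives up to order two. We prove approximate controllability in every positive time when the coefficients and the kernels belong to a quasi-analytic Denjoy--Carleman class in space, the norms of the kernels being merely integrable in time. The result persists under bounded continuous nonlinearities with infinite delay. The condition on the class is sharp. In every non-quasi-analytic class, and for every control region that is not dense, we construct an arbitrarily small smooth kernel for which the scalar neutral heat equation is not approximately controllable. The positive result rests on a unique continuation theorem of Holmgren type, which also allows kernels that are not of convolution type.
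\end{abstract}
\keywords{Approximate controllability, neutral integro-differential equation, space-dependent memory, unique continuation, quasi-analytic class}
\subjclass[2020]{93B05, 45K05, 35B60, 26E10}
\maketitle

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded connected open set with boundary of class $C^2$, and let $\omega\subset\Omega$ be nonempty and open. Put $J=[0,T]$ and $\W=\mathrm{L}^p(\Omega;\R^m)$, where $T>0$ and $1<p<\infty$. This article concerns the approximate controllability of the neutral system
\begin{equation}\label{SEq}
\left\{
\begin{aligned}
\frac{\mathrm{d}}{\mathrm{d}t}\Big[w(t)+\int_{-\infty}^{t}\mathrm{G}(t-s)w(s)\dd s\Big]&=\mathrm{A}w(t)+\int_{-\infty}^{t}\mathrm{N}(t-s)w(s)\dd s\\&\qquad+u(t)+f(t,w_t),\quad t\in(0,T],\\
w_0&=\psi,
\end{aligned}\right.
\end{equation}
with homogeneous Dirichlet conditions. The control $u$ is supported in $\omega$, and
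\begin{equation}\label{ops}
\mathrm{A}=\sum_{|\alpha|\le2}a_\alpha(x)\partial^\alpha,\qquad \mathrm{N}(t)=\sum_{|\alpha|\le2}b_\alpha(t,x)\partial^\alpha,\qquad \mathrm{G}(t)=g(t,x).
\end{equation}
The coefficients are real $m\times m$ matrices and $\mathrm{A}$ is strongly elliptic. The function $w_t(s)=w(t+s)$, $s\le0$, is the history of $w$, and $f$ is a bounded nonlinearity. The precise hypotheses are given in Section \ref{pre}.

Such systems come from the theories of heat conduction of Coleman and Gurtin \cite{CG} and Nunziato \cite{Nu}. There the internal energy and the heat flux depend on the past of the temperature and of its gradient, and the balance of energy reads
\begin{equation}\label{CGN}
\partial_t\Big[c(x)w+\int_{-\infty}^tk_1(t-s,x)w(s)\dd s\Big]=\operatorname{div}\Big[\Lambda(x)\nabla w+\int_{-\infty}^tk_2(t-s,x)\nabla w(s)\dd s\Big]+u .
\end{equation}
In a heterogeneous body the relaxation kernels $k_1,k_2$ depend on $x$. In an anisotropic body the matrix $k_2$ need not be proportional to the conductivity $\Lambda$.

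Arora and Nandakumaran \cite{AN} studied an abstract form of \eqref{SEq} by means of the resolvent family of \cite{DHH}. They showed that approximate controllability passes from the linear system to its bounded perturbations; see \cite{AP} for singular kernels. In this approach the controllability of the linear system is a hypothesis, which is checked in \cite{AN} for a control operator with dense range.

For a control confined to $\omega$, the known results deal mainly with kernels independent of $x$. Barbu and Iannelli \cite{BI} treated completely monotone kernels, Zhou and Gao \cite{ZG} constant kernels, Halanay and Pandolfi \cite{HP} all kernels of class $C^1$, and Pandolfi \cite{Pa} kernels of fractional type; see also \cite{LeLo}. Scalar kernels independent of $x$ commute with the Laplacian, so the equation decouples along its eigenfunctions. Null controllability fails in general \cite{GI,HP}, and Souza and Vanlaere \cite{SV} have recently extended this failure to space-dependent kernels. Approximate controllability is therefore the natural goal. For space-dependent kernels, however, there is no decoupling, and parabolic Carleman estimates have been applied under the assumption that the kernel degenerates together with the Carleman weight (see the discussions in \cite{CCEM,SV}). We know of no earlier work that decides the question for general space-dependent kernels, even analytic ones.

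We determine exactly how much regularity in space guarantees approximate controllability. Let $\ell_n\ge1$ be a nondecreasing sequence. Suppose that the spatial derivatives of order $n$ of the coefficients in \eqref{ops} are locally bounded by $C^{n+1}n!\,\ell_n^n$, multiplied in the case of the kernels by an integrable function of $t$. If $\omega$ is not dense in $\Omega$, then \emph{all such systems are approximately controllable if and only if}
\begin{equation}\label{QA}
\sum_{n\ge1}\frac{1}{n\,\ell_n}=\infty
\end{equation}
(Theorem \ref{main}). This is the Denjoy--Carleman condition of quasi-analyticity. The positive part requires no smoothness in time, sign or smallness of the kernels, and no condition on $T$ or on the position of $\omega$. In the negative part, any homogeneous isotropic conductor with integrable kernels loses approximate controllability under an arbitrarily small smooth perturbation of its energy kernel (Theorem \ref{neg}). Section \ref{app} applies the results to graded and to composite conductors.

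The positive part follows from a unique continuation theorem (Theorem \ref{UC}). It uses the duality of Holmgren and John \cite{Jo}. Versions of their theorem are known for differential operators with quasi-analytic coefficients \cite{Fu} and for analytic viscoelastic systems of hyperbolic type \cite{EHLN}. Our kernels have no regularity in time, and we replace the Cauchy--Kovalevskaya theorem by an integro-differential equation in a space of polynomials, solved backward in time. This propagates the smallness of a Gaussian regularization over a distance of order $1/\ell_n$, and \eqref{QA} says that these distances have an infinite sum along a geometric sequence of degrees $n$. The use of Gaussian regularizations, and of local estimates that can be iterated, is borrowed from Tataru \cite{Ta} and Laurent and L\'eautaud \cite{LL}. The counterexample superposes increasing frequencies, in the tradition of Pli\'s and Cohen (see \cite[Section 13.6]{Ho}). Its mechanism is a resonance between a lacunary series and a function of compact support.

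\section{Preliminaries}\label{pre}
We write $B_R$ for the open ball of radius $R$ about the origin, $\widehat h$ for the Laplace transform, and $(k*h)(t)=\int_0^tk(t-s)h(s)\dd s$ for functions of time. Vectors carry the Euclidean norm and matrices the operator norm.

\subsection{Denjoy--Carleman classes}
\begin{Def}
A \emph{weight} is a nondecreasing sequence $\ell=(\ell_n)_{n\ge0}$ with $\ell_0\ge1$. It is \emph{quasi-analytic} if \eqref{QA} holds. For a smooth function $b$ on an open set $U\subset\R^d$ we put
\[
\|b\|_{\ell,U}=\sup_{x\in U}\ \sup_{\beta\in\mathbb{N}_0^d}\frac{|\partial^\beta b(x)|}{\beta!\,(\ell_{|\beta|})^{|\beta|}} .
\]
The \emph{class} of $\ell$ consists of the functions $b$ such that, on each ball $B\Subset U$, the norm $\|b\|_{H\ell,B}$ is finite for some $H\ge1$.
\end{Def}
The weight $\ell_n=1$ gives the real analytic functions, and $\ell_n=\log(n+e)$ gives a larger quasi-analytic class. The weights $\log^{s}(n+e)$ and $(n+1)^{s-1}$, $s>1$, are not quasi-analytic; the latter gives the Gevrey class of order $s$. If \eqref{QA} fails, the class contains cutoff functions \cite[Theorem 1.4.2]{Ho}.

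\begin{lem}\label{jet}
Let $\ell$ be a weight and $b\in C^\infty(U)$.
\begin{itemize}
\item[(a)] The Taylor polynomial of $b$ of degree $n$ at $x\in U$ is bounded by $2^d\|b\|_{\ell,U}$ on the complex polydisc of centre $x$ and radius $1/(2\ell_n)$.
\item[(b)] Suppose that for every $x\in U$ and every $n$ there is a holomorphic function, bounded by $M$ on the polydisc of centre $x$ and radius $1/(H\ell_n)$, with the same derivatives as $b$ at $x$ up to order $n$. Then $\|b\|_{H\ell,U}\le M$.
\end{itemize}
\end{lem}
\begin{proof}
For (a), use $\ell_{|\beta|}\le\ell_n$ and $\sum_\beta2^{-|\beta|}=2^d$. Part (b) is Cauchy's inequality for $|\beta|=n$.
\end{proof}

\subsection{The linear operator} We impose the following conditions on \eqref{ops}.
\begin{enumerate}
\item[\textbf{\textit{(Cd1)}}] The $a_\alpha$ are continuous on $\overline\Omega$, and there is $a_*>0$ such that
\begin{equation}\label{ell}
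\sum_{|\alpha|=2}\xi^\alpha a_\alpha v\cdot v\ge a_*|\xi|^2|v|^2,\qquad \xi\in\R^d,\ v\in\R^m .
\end{equation}
\item[\textbf{\textit{(Cd2)}}] The kernels $g,b_\alpha$ are measurable on $(0,\infty)\times\Omega$ and bounded by $\bar k(t)$, where $\bar k\in\mathrm{L}^1(0,\infty)$.
\item[\textbf{\textit{(Cd3)}}] For a given weight $\ell$ and each ball $B\Subset\Omega$ there are $H\ge1$ and $k\in\mathrm{L}^1(0,T)$ such that $\|a_\alpha\|_{H\ell,B}\le H$, and $\|g(t,\cdot)\|_{H\ell,B}$ and $\|b_\alpha(t,\cdot)\|_{H\ell,B}$ are at most $k(t)$ for a.e.\ $t\in J$.
\end{enumerate}
For an interval $I$ let
\[
\E(I)=\mathrm{W}^{1,p}(I;\W)\cap\mathrm{L}^p\big(I;(\mathrm{W}^{2,p}\cap\mathrm{W}^{1,p}_0)(\Omega;\R^m)\big).
\]
If $I$ starts at $0$, let $\E_0(I)$ be the subspace defined by $w(0)=0$. On this subspace $(g*w)'=g*w'$, so the linear system with zero history is
\begin{equation}\label{LEq}
\cP w:=w'+g*w'-\mathrm{A}w-\mathrm{N}*w=u .
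\end{equation}

\begin{lem}\label{wp}
Assume (Cd1), and (Cd2) in the weaker form $e^{-\gamma_1t}\bar k\in\mathrm{L}^1(0,\infty)$ for some $\gamma_1$. Then $\cP$ is an isomorphism of $\E_0(J)$ onto $\mathrm{L}^p(J;\W)$. For large $\gamma$ it is also an isomorphism of $e^{\gamma t}\E_0(0,\infty)$ onto $e^{\gamma t}\mathrm{L}^p(0,\infty;\W)$.
\end{lem}
\begin{proof}
Let $I=J$ or $I=(0,\infty)$. We use the $\mathrm{L}^p$ theory of strongly parabolic systems (see \cite{DK}). Under (Cd1) there are $\gamma_0$ and $C$ such that, for $\gamma\ge\gamma_0$ and $h\in\mathrm{L}^p(I;\W)$, the equation $v'+\gamma v-\mathrm{A}v=h$ has a unique solution $v\in\E_0(I)$, and
\[
\gamma\|v\|_{\mathrm{L}^p(I;\W)}+\|v\|_{\E(I)}\le C\|h\|_{\mathrm{L}^p(I;\W)} .
\]
By Young's inequality, $e^{-\gamma t}\cP(e^{\gamma t}v)-h$ has norm at most $C'\|e^{-\gamma t}\bar k\|_{\mathrm{L}^1}\|h\|_{\mathrm{L}^p(I;\W)}$. The factor in front of $\|h\|$ tends to zero as $\gamma\to\infty$, and a Neumann series gives the result.
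\end{proof}

\subsection{Phase space, solutions and controllability}
The phase space is $\mathfrak{B}=C_0((-\infty,0];\W)$ with the supremum norm. The initial history $\psi$ is taken in $\E(-\infty,0)\subset\mathfrak{B}$.
\begin{Ass}\label{H}
The map $f:J\times\mathfrak{B}\to\W$ is strongly measurable in its first variable and continuous in its second. Moreover, $\|f(t,\cdot)\|_{\W}\le\varrho(t)$ for some $\varrho\in\mathrm{L}^p(J)$.
\end{Ass}
\begin{Def}
A \emph{solution} of \eqref{SEq} is a function $w\in\E(-\infty,T)$ that equals $\psi$ on $(-\infty,0]$ and satisfies the equation a.e.\ in $J$. The system is \emph{approximately controllable} if for all $\psi\in\E(-\infty,0)$, $w^1\in\W$ and $\epsilon>0$ there are a control $u\in\mathrm{L}^p(J;\W)$ vanishing outside $\omega$ and a solution $w$ with $\|w(T)-w^1\|_{\W}\le\epsilon$.
\end{Def}
Put $\bar\psi(t)=\psi(-|t|)$ and $w=\bar\psi+v$, where $v\in\E_0(J)$ is extended by zero to $t<0$. Then \eqref{SEq} takes the form
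\begin{equation}\label{red}
\cP v=u+f(t,(\bar\psi+v)_t)+h_\psi .
\end{equation}
The term $h_\psi$ depends only on $\psi$, and it belongs to $\mathrm{L}^p(J;\W)$ by (Cd2) and Young's inequality. The controllability operator is $\mathrm{L}_Tu=(\cP^{-1}u)(T)$.

\section{Linear control system}\label{LCS}
We first prove approximate controllability of \eqref{LEq} for quasi-analytic weights. We then construct a counterexample for every other weight.

\subsection{Unique continuation and approximate controllability}
The argument is local and does not use invariance in time. We therefore consider, on a connected open set $U\subset\R^d$, the more general operator
\begin{equation}\label{Pgen}
\cP v(t)=v'(t)+\int_0^tg(t,s,x)v'(s)\dd s-\sum_{|\alpha|\le2}\Big[a_\alpha(t,x)\partial^\alpha v(t)+\int_0^tb_\alpha(t,s,x)\partial^\alpha v(s)\dd s\Big].
\end{equation}
Its coefficients are measurable and satisfy the following condition.
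\begin{enumerate}
\item[\textbf{\textit{(Cd4)}}] For each ball $B\Subset U$ there are $H\ge1$, $a_*>0$ and $k\in\mathrm{L}^1(0,T)$ such that, for a.e.\ $0<s<t<T$, inequality \eqref{ell} holds in $B$, $\|a_\alpha(t,\cdot)\|_{H\ell,B}\le H$, and $\|g(t,s,\cdot)\|_{H\ell,B}$ and $\|b_\alpha(t,s,\cdot)\|_{H\ell,B}$ are at most $k(t-s)$.
\end{enumerate}
We call $\phi\in\mathrm{L}^1(J\times U;\R^m)$ an \emph{adjoint solution} if
\begin{equation}\label{adj}
\iint\phi\cdot\cP v\dd x\dd t=0\qquad\text{for all }v\in C_c^\infty((0,T)\times U;\R^m).
\end{equation}
Nothing is prescribed for $\phi$ at $t=0$, at $t=T$ or on $\partial U$. Identity \eqref{adj} extends to finite sums of products $v_1(t)v_2(x)$, where $v_2\in C_c^\infty(U;\R^m)$ and $v_1$ is Lipschitz with $v_1(0)=v_1(T)=0$. To see this, approximate $v_1$ in $\mathrm{W}^{1,1}$ by uniformly Lipschitz test functions. Then $\cP v$ is approximated boundedly and in measure.

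Fix $0<R_0<R_1$ with $B_{4R_1}\Subset U$. Restrict $\phi$ to $J\times B_{4R_1}$, extend it by zero, and denote its $\mathrm{L}^1$ norm by $\|\phi\|_1$. Let $\Gamma_\sigma(x)=(\sigma/\pi)^{d/2}e^{-\sigma|x|^2}$, and let $\phi_\sigma$ be the convolution of $\phi$ with $\Gamma_\sigma$ in $x$. We write $\|\cdot\|_{t,R}$ for the norm of $\mathrm{L}^1((t,T)\times B_R)$.

\begin{lem}\label{local}
Let (Cd4) hold for an arbitrary weight $\ell$, and let $\phi$ be an adjoint solution. There are $\eta,c_0,\varepsilon\in(0,1)$ and $C_0,K\ge1$ such that
\begin{equation}\label{locest}
\|\phi_{\sigma}\|_{t_0+1/n,\,R+c_0r}\le e^{C_0n}\|\phi_{\sigma'}\|_{t_0,R}+e^{-2\eta n}\|\phi\|_1,\qquad \sigma=n/r^2,
\end{equation}
whenever $n\ge K$ is an integer, $0<r\le\varepsilon/\ell_n$, $\sigma'\ge K\sigma$, $R_0\le R\le R_1$ and $0\le t_0<T-1/n$.
\end{lem}
\begin{proof}
Replacing $\ell$ by $H\ell$, we may assume that the norm in (Cd4) is $\|\cdot\|_\ell:=\|\cdot\|_{\ell,B_{4R_1}}$. Put $t_1=t_0+1/n$. Fix a point $x_1\in B_{R+c_0r}$, a unit vector $\nu$ with $x_1=|x_1|\nu$, and a measurable $\chi:J\to\R^m$ with $|\chi|\le\one_{(t_1,T)}$. Set
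\[
z=\frac{x-x_1}{r},\qquad \Theta(z)=n(\kappa\,\nu\cdot z+z\cdot z),\qquad \tau=\frac{n\kappa}{r},\qquad \mu=\frac{a_*\tau^2}{4}.
\]
The constants $\kappa\ge2$ and $\gamma>0$ will be fixed in Step 1. We then take $\varepsilon$ so small that
\begin{equation}\label{eps}
d\varepsilon\le e^{-2\kappa^2},\qquad 8\kappa\varepsilon\le R_0,\qquad \mu\ge\max\{\gamma,3\kappa^2n^2\}.
\end{equation}
In particular, $x_1\in B_{2R_1}$, and $e^{-\mu(t_1-t)}\le e^{-3\kappa^2n}$ for $t\le t_0$. Constants denoted by $C$ do not depend on $n,r,\sigma',R,t_0,x_1,\chi$ or $K$.

\step{1}{A truncated problem.} For a polynomial $P$ in $z$, let $\|P\|$ be the sum of the norms of its coefficients. This norm is submultiplicative. Let $\mathbb{P}$ be the space of $\R^m$-valued polynomials of degree less than $n$, and let $\Pi$ be the truncation onto $\mathbb{P}$. For a coefficient $b$ of $\cP$, let $b^n$ be its Taylor polynomial of degree $n-1$ at $x_1$, written in the variable $z$. Since $r\ell_n\le\varepsilon$,
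\begin{equation}\label{taylor}
\|b^n-b(x_1)\|\le2d\varepsilon\|b\|_\ell,\qquad |b(x)-b^n(z)|\le(d\varepsilon|z|)^n\|b\|_\ell\quad(x\in B_{4R_1}).
\end{equation}
Let $\cP^n$ be the operator \eqref{Pgen} with each $b$ replaced by $b^n$. We have
\[
e^{\Theta}\partial_{x_i}(e^{-\Theta}P)=\tau\Big(-\nu_iP+\frac{1}{n\kappa}\partial_{z_i}P-\frac2\kappa z_iP\Big).
\]
If $\deg P\le n$, the last two terms in the bracket have total norm at most $3\|P\|/\kappa$. Also $\tau\ge\kappa$ and $d\varepsilon\le1/\kappa$. Hence, for a Lipschitz map $P:J\to\mathbb{P}$,
\[
\cP^n(e^{-\Theta}P)=e^{-\Theta}\big(P'-\tau^2M(t)P+\mathcal{E}P\big),\qquad M(t)=\sum_{|\alpha|=2}\nu^\alpha a_\alpha(t,x_1),
\]
where $\mathcal{E}$ is linear, $\mathcal{E}P(t)$ is a polynomial of degree at most $2n$, and
\begin{equation}\label{E}
\|\mathcal{E}P(t)\|\le\frac{C_1}{\kappa}\tau^2\|P(t)\|+C_1\int_0^tk(t-s)\big(\|P'(s)\|+\tau^2\|P(s)\|\big)\dd s .
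\end{equation}
The constant $C_1$, like $C_2$ below, is independent of $\kappa$ and $\gamma$ as well.

Put $W(t)=e^{-\gamma t+\mu(t_1-t)_+}$ and $\|h\|_W=\esssup_{J}W(t)\|h(t)\|$. For $h\in\mathrm{L}^\infty(J;\mathbb{P})$, let $P_h$ solve $P'-\tau^2MP=h$ with $P(T)=0$. Applying \eqref{ell} to each coefficient of $P_h$, we obtain
\[
\|P_h(t)\|\le\int_t^Te^{-a_*\tau^2(s-t)}\|h(s)\|\dd s .
\]
For $s>t$ we have $W(t)\le e^{a_*\tau^2(s-t)/2}W(s)$, and so $\|P_h'\|_W+\tau^2\|P_h\|_W\le C_2\|h\|_W$. For $s<t$ we have $W(t)\le e^{-\gamma(t-s)}W(s)$, and so \eqref{E} gives
\[
\|\mathcal{E}P_h\|_W\le C_1C_2\Big(\frac1\kappa+\int_0^Te^{-\gamma t}k(t)\dd t\Big)\|h\|_W .
\]
Fix $\kappa$ and $\gamma$ so that the right side is at most $\frac12\|h\|_W$. For any real scalar polynomial $Q$ of degree less than $n$, the equation $h+\Pi\mathcal{E}P_h=\chi Q$ then has a solution with $\|h\|_W\le2\|Q\|$. With $P=P_h$ and $S=(\mathrm{I}-\Pi)\mathcal{E}P$, we get
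\begin{equation}\label{sol}
\begin{gathered}
\cP^n(e^{-\Theta}P)=e^{-\Theta}(\chi Q+S),\qquad P(T)=0,\\
\|P'(t)\|+\tau^2\|P(t)\|+\|S(t)\|\le C\|Q\|e^{-\mu(t_1-t)_+}.
\end{gathered}
\end{equation}
The polynomial $S(t)$ contains only monomials of degrees between $n$ and $2n$.

\step{2}{Approximation of a Gaussian.} Put
\[
\theta=\frac{1}{20\log(20\kappa d)},\qquad \eta=\frac{\theta^2}{96\kappa^2},\qquad c_0=\frac\eta\kappa,\qquad \varsigma=n\kappa\,\nu\cdot z,\qquad Q=\sum_{0\le j<\theta n}\frac{\varsigma^j}{j!}.
\]
Since $\|\varsigma\|\le n\kappa d$, we have $\|Q\|\le(20\kappa d)^{\theta n}e^{n/20}=e^{n/10}$. The function
\[
F(t,z):=\chi(t)e^{-nz\cdot z}-\cP^n(e^{-\Theta}P)=e^{-\Theta}\big(\chi\,(e^{\varsigma}-Q)-S\big)
\]
is entire in $z$. For real $z$ let $\delta(z)=(-\kappa\,\nu\cdot z-|z|^2/4)_+$, so that $0\le\delta\le\kappa^2$. We claim that, for $z,y\in\R^d$,
\begin{equation}\label{F}
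|F(t,z+iy)|\le Ce^{-\mu(t_1-t)_+}\exp\Big(n\Big[-6\eta+2\delta(z)-\frac{|z|^2}{4}+2|y|^2+2\kappa|y|\Big]\Big).
\end{equation}
Note that $|e^{-\Theta(z+iy)}|=\exp(-n[\kappa\,\nu\cdot z+|z|^2-|y|^2])$. With $\theta_1=\theta/(4\kappa^2)$, the exponential series gives
\[
|e^\varsigma-Q|\le(1+\theta_1)^{-\theta n}e^{(1+\theta_1)|\varsigma|}\le e^{-\theta\theta_1n/2}\,e^{(1+\theta_1)|\varsigma|}.
\]
Therefore, at the point $z+iy$,
\[
\frac1n\log|e^{-\Theta}(e^\varsigma-Q)|\le-\frac{\theta\theta_1}{2}+2\kappa(-\nu\cdot z)_++\theta_1\kappa|z|-|z|^2+|y|^2+2\kappa|y| .
\]
Here $2\kappa(-\nu\cdot z)_+\le2\delta(z)+|z|^2/2$ and $\theta_1\kappa|z|\le\theta_1^2\kappa^2+|z|^2/4$, while $\theta_1^2\kappa^2-\theta\theta_1/2=-6\eta$. This proves \eqref{F} for the first part of $F$.

For the second part we use $\max\{s,s^2\}\le\frac34e^{s^2/2}$ for $s\ge0$. It gives $|S(t,z+iy)|\le\|S(t)\|(3/4)^ne^{n(|z|^2+|y|^2)/2}$. Since $\frac34e^{1/10}\le e^{-1/6}$, we obtain from \eqref{sol}
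\[
|e^{-\Theta}S|\le Ce^{-\mu(t_1-t)_+}\exp\big(n\big[-\tfrac16+\delta(z)-\tfrac14|z|^2+\tfrac32|y|^2\big]\big).
\]
As $6\eta\le1/6$, the claim follows.

\step{3}{The remainder is a superposition of narrower Gaussians.} Let $K\ge4+2\kappa^2/\eta$ and $n'=\sigma'r^2\ge Kn$. Define $\widetilde F(t,z)=\int_{\R^d}F(t,z+iy)\Gamma_{n'}(y)\dd y$. From \eqref{F} and $2\kappa|y|\le\eta+\kappa^2|y|^2/\eta$ we get
\begin{equation}\label{Ft}
|\widetilde F(t,z)|\le Ce^{-\mu(t_1-t)_+}\exp\big(n\big[-5\eta+2\delta(z)-\tfrac14|z|^2\big]\big).
\end{equation}
The measure $\Gamma_{n'}(y')\Gamma_{n'}(y)\dd y'\dd y$ is invariant under multiplication of $y'+iy$ by unimodular complex numbers. By the mean value property, $F$ is thus the convolution of $\widetilde F$ with $\Gamma_{n'}$ in $z$, that is, with $\Gamma_{\sigma'}$ in $x$.

Next, if $|x|\ge R$, then
\begin{equation}\label{geom}
\nu\cdot z\ge-c_0-\frac{2r}{R}|z|^2 .
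\end{equation}
For $|x_1|\ge R/2$ this follows from $|x_1|^2+2r|x_1|\,\nu\cdot z+r^2|z|^2\ge R^2$ and $|x_1|\le R+c_0r$. For $|x_1|<R/2$ it follows from $|z|\ge R/(2r)$. By \eqref{geom} and \eqref{eps}, we have $\delta(z)\le\eta$ outside $B_R$. Hence \eqref{Ft} yields
\begin{equation}\label{Ft2}
|\widetilde F|\le Ce^{-n|z|^2/4}\big(e^{2\kappa^2n}\one_{(t_0,T)\times B_R}(t,x)+e^{-3\eta n}\big).
\end{equation}

\step{4}{Duality.} Fix $\zeta\in C_c^\infty(B_{4R_1})$ equal to $1$ on $B_{3R_1}$. Put $P_0(t)=(1-t/T)P(0)$ and $v=\zeta e^{-\Theta}(P-P_0)$. This function is admissible in \eqref{adj}, and
\[
\cP v-\cP^n(e^{-\Theta}P)=(\cP-\cP^n)v-\cP^n\big((1-\zeta)e^{-\Theta}(P-P_0)\big)-\cP^n(e^{-\Theta}P_0).
\]
By \eqref{taylor} and \eqref{sol}, the three terms on the right are bounded by
\[
C\|Q\|\max\{1,|z|\}^{2n+1}e^{-\Theta(z)}\le C\exp\big(n\big[\tfrac1{10}+\kappa^2-\tfrac3{16}|z|^2\big]\big)
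\]
multiplied, respectively, by $(d\varepsilon)^n$, by $\one_{\{|z|\ge R_1/r\}}$ and by $e^{-3\kappa^2n}$. By \eqref{eps} we have $(d\varepsilon)^n\le e^{-2\kappa^2n}$ and $R_1/r\ge8\kappa$. So each term is at most $Ce^{-n}e^{-n|z|^2/8}$, and
\[
\big|\chi(t)e^{-n|z|^2}-\cP v-F\big|\le Ce^{-n}e^{-n|z|^2/8}\qquad\text{on }J\times\R^d .
\]
Pair the expression on the left with $(\sigma/\pi)^{d/2}\phi$. The term $\cP v$ drops out by \eqref{adj}, and $\iint\phi\cdot F=\iint\phi_{\sigma'}\cdot\widetilde F$ by Step 3. Using \eqref{Ft2} and taking the supremum over $\chi$, we find
\begin{multline*}
\int_{t_1}^T|\phi_\sigma(t,x_1)|\dd t\\ \le C\iint\Gamma_{\sigma/8}(x-x_1)\Big[e^{2\kappa^2n}\one_{(t_0,T)\times B_R}|\phi_{\sigma'}|+e^{-3\eta n}\big(|\phi_{\sigma'}|+|\phi|\big)\Big]\dd x\dd t .
\end{multline*}
Integration over $x_1\in B_{R+c_0r}$ gives \eqref{locest} with $C_0=3\kappa^2$, once $K$ is so large that the constants are absorbed for $n\ge K$.
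\end{proof}

\begin{theorem}[Unique continuation]\label{UC}
Let $U$ be open and connected, and let (Cd4) hold with a quasi-analytic weight. If an adjoint solution vanishes on $J\times U_0$ for some nonempty open set $U_0\subset U$, then it vanishes on $J\times U$.
\end{theorem}
\begin{proof}
By connectedness and translation, it suffices to show the following: if $B_{4R_1}\Subset U$ and $\phi=0$ on $J\times B_{R_0}$ for some $R_0\in(0,R_1)$, then $\phi=0$ on $J\times B_{R_1}$.

Enlarge $K$ in Lemma \ref{local} to an integer with $\eta K\ge C_0+2\eta$, $e^{-\eta K}\le1/2$ and $K>\max\{2,2/T\}$. Put $n_j=K^j$, $r_j=\varepsilon/\ell_{n_j}$ and $\sigma_j=n_j/r_j^2$. Since $\ell$ is nondecreasing, $\sigma_{j+1}\ge K\sigma_j$. By \eqref{QA} and Cauchy's condensation test, $\sum_jr_j=\infty$.

Fix $i\ge1$ and choose $I\ge i$ with $c_0(r_i+\dots+r_I)\ge R_1$. For $i\le j\le I$ set
\[
\rho_j=\min\Big\{R_1,\ R_0+c_0\sum_{l=j}^Ir_l\Big\},\qquad s_j=\sum_{l=j}^I\frac1{n_l}\le\frac2{n_j}.
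\]
We show by downward induction that
\begin{equation}\label{ind}
\|\phi_{\sigma_j}\|_{s_j,\rho_j}\le e^{-\eta n_j}\|\phi\|_1 .
\end{equation}
For $j=I$, apply \eqref{locest} with $t_0=0$ and $R=R_0$, and let $\sigma'\to\infty$. The first term on the right tends to zero, because $\phi_{\sigma'}\to\phi$ in $\mathrm{L}^1$. If \eqref{ind} holds for $j+1$, then \eqref{locest} with $\sigma'=\sigma_{j+1}$, $t_0=s_{j+1}$ and $R=\rho_{j+1}$ gives
\[
\|\phi_{\sigma_j}\|_{s_j,\rho_j}\le\big(e^{(C_0-\eta K)n_j}+e^{-2\eta n_j}\big)\|\phi\|_1\le e^{-\eta n_j}\|\phi\|_1 .
\]
Thus $\|\phi_{\sigma_i}\|_{2/n_i,R_1}\le e^{-\eta n_i}\|\phi\|_1$ for every $i$. Letting $i\to\infty$ finishes the proof.
\end{proof}

\begin{theorem}\label{lin}
Assume (Cd1)--(Cd3) with a quasi-analytic weight. Then $\mathrm{L}_T$ maps $C_c^\infty((0,T)\times\omega;\R^m)$ onto a dense subspace of $\W$.
\end{theorem}
\begin{proof}
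Let $w^*\in\W^*$ annihilate this subspace. By Lemma \ref{wp}, the functional $h\mapsto\langle\mathrm{L}_Th,w^*\rangle$ is continuous on $\mathrm{L}^p(J;\W)$. It is represented by some $\phi\in\mathrm{L}^{p/(p-1)}(J\times\Omega;\R^m)$, which vanishes on $J\times\omega$. Moreover,
\[
\iint\phi\cdot\cP v\dd x\dd t=\langle v(T),w^*\rangle,\qquad v\in\E_0(J).
\]
So $\phi$ is an adjoint solution in $\Omega$, and $\phi=0$ by Theorem \ref{UC}. Taking $v=t\,\zeta(x)$ with $\zeta\in C_c^\infty(\Omega;\R^m)$, we get $w^*=0$.
\end{proof}

\subsection{Loss of controllability in non-quasi-analytic classes}
Let $\Sigma=\{\tau\in\mathbb{C}\setminus\{0\}:|\arg\tau|<\pi/3\}$, so that $\re\tau\ge|\tau|/2$ on $\Sigma$. The next lemma provides a function $\varphi$ whose Laplace transform becomes much larger on $\Sigma$ when $\varphi$ is multiplied by a suitable function $\Xi$ of the class.

\begin{lem}\label{res}
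There is an absolute constant $H_0$ with the following property. Let the weight $\ell$ be non-quasi-analytic, and let $L,D,\varepsilon>0$. Then there are real functions $\varphi\in C(\R)$, supported in $[0,L]$, and $\Xi\in C^\infty(\R)$ such that:
\begin{itemize}
\item[(a)] $\|\Xi^{(i)}\|_{H_0\ell,\R}\le1$ for $i=0,1,2$;
\item[(b)] $F(\tau):=\int_0^L\Xi\varphi\,e^{-\tau y}\dd y$ has no zeros in $\Sigma$;
\item[(c)] if $\tau\in\Sigma$, and $a\in C^\infty([0,L];\mathbb{C})$ satisfies $|a^{(n)}|\le n!D^n$ for all $n\ge0$, then
\[
\Big|\int_0^La\varphi\,e^{-\tau y}\dd y\Big|\le\varepsilon e^{-|\tau|^{1/2}}|F(\tau)| .
\]
\end{itemize}
\end{lem}
\begin{proof}
\step{1}{Choice of scales.} The numbers $\delta_j^0=1/\ell_{\lfloor2^{j/2}\rfloor}$, $j\ge1$, are nonincreasing, and they are summable by the condensation test. Put
\[
\delta_j=\frac{2}{j(j+1)}\sum_{i\le j}i\,\delta_i^0,\qquad q_j=\lceil2^j\delta_j\rceil,\qquad h_j=2^{-j}q_j,\qquad y_j=\frac12\sum_{i\ge j}h_i .
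\]
The sequence $\delta_j$ is nonincreasing, $\delta_j\ge\delta_j^0$, $\sum\delta_j=2\sum\delta_j^0$, and $j(j+1)\delta_j$ is nondecreasing. Consequently $\sum h_j<\infty$, $h_{j+1}/h_j\to1$, and $h_j\ge\max\{\delta_j^0,cj^{-2}\}$ for some $c>0$. From now on the indices $i,j$ are at least $j_0$, where $j_0$ is so large that
\begin{equation}\label{scales}
\frac32\le\frac{q_{j+1}}{q_j}\le3,\qquad h_i\ge\frac{h_j}2\ \ (i\le j),\qquad Dh_j\le1,\qquad \sum_jh_j\le L .
\end{equation}
We shall enlarge $j_0$ finitely many more times in Step 4.

\step{2}{An envelope and a partition of unity.} Let the random variables $Y_j$ be independent, with $Y_j$ a sum of $q_j$ independent variables uniformly distributed on $[0,2^{-j}]$. Then $\sum_jY_j$ has a smooth density $\chi$ supported in $[0,L]$. This is the classical construction of \cite[Theorem 1.3.5]{Ho}. The Laplace transform of $\chi$ is
\[
X(\tau)=\prod_jE(2^{-j}\tau)^{q_j},\qquad E(z)=\frac{1-e^{-z}}{z}.
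\]
For $|z|\le1$ we have $\big|\log|E(z)|+\frac12\re z\big|\le|z|^2$. For $z\in\Sigma$ we have $|E(z)|\le1$, and also $|E(z)|\ge1/(3|z|)$ if $|z|\ge1$. Given $\tau\in\Sigma$, let $I$ be the least integer with $I\ge j_0$ and $|\tau|\le2^I$. By \eqref{scales},
\[
\sum_{j\ge I}q_j4^{I-j}\le4q_I,\qquad \sum_{j<I}q_j\log(3\cdot2^{I-j})\le7q_I .
\]
It follows that
\begin{equation}\label{X}
e^{-y_I\re\tau}\le e^{11q_I}|X(\tau)|,\qquad X(\re\tau)\le e^{-y_I\re\tau+4q_I}\le e^{15q_I}|X(\tau)| .
\end{equation}

Add to $y_{j+1}$ a sum of $4q_j$ independent variables uniformly distributed on $[0,2^{-j-3}]$, and let $G_j$ be the resulting distribution function. It increases from $0$ to $1$ on $[y_{j+1},y_j]$. It is of class $C^{3q_j}$, and $|G_j^{(n)}|\le2^{(j+4)n}$ for $n\le3q_j$, since each derivative turns one averaging into a difference quotient. Put $G_{j_0-1}=0$ and $\rho_j=G_j-G_{j-1}$. Then $0\le\rho_j\le1$, $\sum_j\rho_j=1$ on $(0,\infty)$, and $|\rho_j^{(n)}|\le2^{(j+5)n}$ for $n\le q_j$. Moreover, $\rho_j$ vanishes for $y\le y_{j+1}$ and, if $j>j_0$, for $y\ge y_{j-1}$.

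We also need to know that $\chi$ is small on the support of $\rho_j$. By Hoeffding's inequality \cite{Hoe}, a sum of independent variables with ranges of lengths $l_i$ falls below its mean by at least $s$ with probability at most $\exp(-2s^2/\sum l_i^2)$. The mean of $\sum_{i\ge j-2}Y_i$ is $y_{j-1}+h_{j-2}/2$. Hence, for $j\ge j_0+3$,
\begin{equation}\label{small}
\sup\chi\rho_j\le2^{j_0}\operatorname{Prob}\Big(\sum_{i\ge j-2}Y_i\le y_{j-1}\Big)\le2^{j_0}e^{-q_{j-2}/8}\le2^{j_0}e^{-q_j/72}.
\end{equation}

\step{3}{An oscillatory integral.} We claim that there is an absolute constant $A\ge1$ such that
\begin{equation}\label{osc}
\Big|\int_0^L\chi\rho_ja\,e^{-\tau y}\cos(\xi y)\dd y\Big|\le e^{-\max\{q_j,q_I\}}|X(\tau)|
\end{equation}
for all $\tau\in\Sigma$, all real $\xi$ with $|\xi|\ge A2^{j-1}$, and all $a$ as in (c). Let $j_*=192$.

Suppose first that $I>j+j_*$. The left side is at most $e^{-y_{j+1}\re\tau}$. We have $\re\tau\ge2^{I-2}$, and $y_{j+1}-y_I\ge j_*h_I/4$ by \eqref{scales}. So the left side is at most $e^{-y_I\re\tau-12q_I}$, and \eqref{osc} follows from \eqref{X}.

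Now suppose that $I\le j+j_*$, and let $s=\re\tau\le2^{j+j_*}$. For $n\le q_j$ we let $n$ derivatives of $\chi$ fall on $n$ of the uniform densities on $[0,2^{-j}]$. This gives
\[
\int|\chi^{(n)}|e^{-sy}\dd y\le\Big(\frac{2^{j+1}}{E(2^{-j}s)}\Big)^nX(s)\le\Big(\frac{2^{j+1}}{E(2^{j_*})}\Big)^nX(s).
\]
Also $|a^{(n)}|\le(Dq_j)^n\le2^{jn}$ for $n\le q_j$. By Leibniz's rule,
\[
\int|(\chi\rho_ja)^{(q_j)}|e^{-sy}\dd y\le(C_*2^j)^{q_j}X(s),\qquad C_*=33+2/E(2^{j_*}).
\]
If $A\ge2^{j_*+2}$, then $|\tau\pm i\xi|\ge A2^{j-2}$. Integrating by parts $q_j$ times and using \eqref{X}, we bound the left side of \eqref{osc} by $(4C_*/A)^{q_j}e^{15q_I}|X(\tau)|$. Since $q_I\le3^{j_*}q_j$, the claim holds as soon as we also have $\log(A/(4C_*))\ge16\cdot3^{j_*}$.

\step{4}{The functions $\varphi$ and $\Xi$.} With $\xi_j=A2^j$ and $\epsilon_j=e^{-q_j/100}$, define
\[
\Xi(y)=\sum_j\epsilon_j\cos(\xi_jy),\qquad \varphi(y)=2\sum_j\epsilon_j^{-1}\chi(y)\rho_j(y)\cos(\xi_jy).
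\]
The second series converges absolutely and uniformly by \eqref{small}. We have
\[
\Xi\varphi=\sum_{i,j}\epsilon_i\epsilon_j^{-1}\chi\rho_j\big[\cos((\xi_i-\xi_j)y)+\cos((\xi_i+\xi_j)y)\big].
\]
The terms of frequency zero add up to $\chi$, and every other term has a frequency of modulus at least $\xi_j/2$. Take $j_0$ so large that $\sum_j\epsilon_j\le1$ and $\sum_j\epsilon_j^{-1}e^{-q_j/2}\le1/4$. Then \eqref{osc} gives
\[
|F(\tau)-X(\tau)|\le\tfrac12|X(\tau)|,\qquad \Big|\int_0^La\varphi\,e^{-\tau y}\dd y\Big|\le\tfrac12e^{-q_I/2}|X(\tau)| .
\]
Together with \eqref{X}, the first inequality proves (b). Since $q_I\ge c2^I/I^2$, we have $q_I/2\ge2^{j_0/2}+|\tau|^{1/2}$ when $j_0$ is large. So (c) holds for large $j_0$.

For (a), we write $\xi_j=Aq_j/h_j$ and use the three inequalities
\[
q_j^ne^{-q_j/300}\le300^nn!,\qquad h_j^{-n}e^{-q_j/300}\le\ell_n^n,\qquad \sum_j\xi_j^2e^{-q_j/300}\le1 .
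\]
The first is clear, and the third holds for large $j_0$. The second follows from $1/h_j\le1/\delta_j^0\le\ell_n$ if $2^{j/2}\le n$. If $2^{j/2}>n$, it follows from $n\log(1/h_j)\le2^{j/2}\log(j^2/c)\le q_j/300$, again for large $j_0$. Hence the $n$th derivatives of $\Xi$, $\Xi'$ and $\Xi''$ are bounded by $n!(300A\ell_n)^n$, and we take $H_0=300A$.
\end{proof}

\begin{theorem}\label{neg}
Let the weight $\ell$ be non-quasi-analytic, let $m=1$ and $\Omega\setminus\overline\omega\ne\emptyset$, and let $g_0,k_0\in\mathrm{L}^1(0,\infty)$ be real. There is $H\ge1$ such that, for every $\epsilon>0$, there exist real functions $g_1\in C_c^\infty([0,\infty)\times\Omega)$ and $\varphi_0\in C_c(\Omega\setminus\overline\omega)$, $\varphi_0\ne0$, with the following properties.
\begin{itemize}
\item[(a)] We have $g_1(0,\cdot)=0$, and $\|\partial_t^ig_1(t,\cdot)\|_{H\ell,\Omega}\le\epsilon$ for $t\ge0$ and $i=0,1,2$.
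\item[(b)] Let $\mathrm{A}=\Delta$, $\mathrm{N}(t)=k_0(t)\Delta$ and $\mathrm{G}(t)=g_0(t)+g_1(t,x)$. For every $u\in\mathrm{L}^p(J;\W)$ vanishing outside $\omega$, the solution of \eqref{LEq} satisfies
\[
\int_\Omega w(t,x)\varphi_0(x)\dd x=0\qquad\text{for all }t\in J .
\]
\end{itemize}
In particular, this system satisfies (Cd1)--(Cd3) and is not approximately controllable.
\end{theorem}
\begin{proof}
After a translation, $B_{2R}\Subset\Omega\setminus\overline\omega$ for some $R>0$. We write $r=|x|$.

\step{1}{Radial functions orthogonal to $\varphi_0$.} Let $\Psi(z)$ be the mean of $e^{zx_1}$ over the unit sphere of $\R^d$. Then $\Psi(\tau r)$ is smooth in $x$ and is annihilated by $\Delta-\tau^2$. The function $\Psi$ is a constant multiple of $z^{1-d/2}I_{d/2-1}(z)$. Its zeros are purely imaginary, and the Bessel function is asymptotic to $e^z/\sqrt{2\pi z}$ as $z\to\infty$ with $|\arg z|\le5\pi/12$ \cite[Sections 7.23 and 15.25]{Wa}. Hence $a_\tau(r)=e^{-\tau r}\Psi(\tau r)$ satisfies
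\begin{equation}\label{bessel}
C^{-1}(1+|\tau|)^{-d}\le|a_\tau(r)|\le1
\end{equation}
for all $\tau\in\Sigma$ and all complex $r$ within distance $R/20$ of $[R/4,2R]$.

Apply Lemma \ref{res} with $L=R/2$, $D=20/R$ and a small $\varepsilon$. Put
\[
\varphi_0(x)=r^{1-d}\varphi(R-r),\qquad c(\tau)=-\frac1{F(\tau)}\int_0^La_\tau(R-y)\varphi(y)e^{-\tau y}\dd y .
\]
The function $\varphi_0$ is supported in $R/2\le r\le R$, and it is not zero because $F\ne0$. The function $c$ is holomorphic on $\Sigma$ and real on the positive axis. By \eqref{bessel}, Cauchy's inequalities and Lemma \ref{res}(c), we have $|c(\tau)|\le\varepsilon e^{-|\tau|^{1/2}}$.

Choose a real $\zeta\in C_c^\infty(R/4,2R)$ that equals $1$ on $[R/2,R]$ and is such that $\zeta,\zeta',\zeta''$ belong to the class of $\ell$. One obtains it by mollifying a cutoff function of the class. Set
\[
b(r)=\zeta(r)\,\Xi(R-r),\qquad Z_\tau(x)=\Psi(\tau r)+c(\tau)e^{\tau r}b(r).
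\]
In polar coordinates, the definition of $c$ says precisely that
\begin{equation}\label{orth}
\int\varphi_0Z_\tau\dd x=0,\qquad\tau\in\Sigma .
\end{equation}

\step{2}{The kernel.} A direct computation gives $\Delta Z_\tau=(\tau^2+V(\tau,x))Z_\tau$, where
\[
V(\tau,x)=c(\tau)\,\frac{b''+\big(2\tau+\frac{d-1}{r}\big)b'+\frac{(d-1)\tau}{r}\,b}{a_\tau(r)+c(\tau)b}
\]
for $R/4<r<2R$, and $V=0$ elsewhere. Given a point of this annulus and an integer $n$, replace $\zeta,\Xi$ and their first two derivatives in this formula by their Taylor polynomials of degree $n$, and replace $r$ by $(x\cdot x)^{1/2}$. By Lemma \ref{jet}(a) and Lemma \ref{res}(a), the substituted functions are holomorphic and bounded on a polydisc of radius $1/(H\ell_n)$, with $H$ and the bounds independent of $n$, $\varepsilon$ and the point. By \eqref{bessel}, the denominator has modulus at least $|a_\tau|/2$ there if $\varepsilon$ is small. Lemma \ref{jet}(b) now gives
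\begin{equation}\label{V}
\|V(\tau,\cdot)\|_{H\ell,\R^d}\le C\varepsilon(1+|\tau|)^{d+1}e^{-|\tau|^{1/2}},\qquad\tau\in\Sigma .
\end{equation}

Choose $\gamma_1\ge1$ such that $|\widehat g_0|,|\widehat k_0|\le1/4$ for $\re\lambda\ge\gamma_1$. Since $\arcsin(1/4)<\pi/12$, the relation
\[
\tau(\lambda)^2=\lambda\,\frac{1+\widehat g_0(\lambda)}{1+\widehat k_0(\lambda)}
\]
defines a holomorphic map of this half-plane into $\Sigma$, with $\frac35|\lambda|\le|\tau(\lambda)|^2\le\frac53|\lambda|$. Define
\[
g_1(t,x)=\frac1{2\pi i}\int_{\re\lambda=\gamma_1}e^{\lambda t}\,\frac{1+\widehat k_0(\lambda)}{\lambda}\,V(\tau(\lambda),x)\dd\lambda .
\]
By \eqref{V}, this function is smooth and vanishes for $t\le0$, and $\|\partial_t^ig_1(t,\cdot)\|_{H\ell,\R^d}\le C_i\varepsilon e^{\gamma_1t}$ for every $i$. It is real by conjugation symmetry, and $\lambda\widehat g_1=(1+\widehat k_0)V(\tau(\lambda),\cdot)$.

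\step{3}{The uncontrollable moment.} Extend $u$ by zero for $t>T$, and solve \eqref{LEq} on the half-line by Lemma \ref{wp}. For large $\re\lambda$ we have, in $B_{2R}$,
\[
\lambda(1+\widehat g_0+\widehat g_1)\widehat w=(1+\widehat k_0)\Delta\widehat w,\qquad\text{that is,}\qquad \Delta\widehat w=\big(\tau(\lambda)^2+V(\tau(\lambda),x)\big)\widehat w .
\]
So $\widehat w(\lambda)$ is smooth in $B_{2R}$. Its average over the orthogonal group is a smooth radial solution of the same equation. Such a solution is determined by its value at the origin, and hence the average is a multiple of $Z_{\tau(\lambda)}$. As $\varphi_0$ is radial, \eqref{orth} gives $\int\varphi_0\widehat w(\lambda)\dd x=0$. Assertion (b) follows from the injectivity of the Laplace transform.

Finally, multiply $g_1$ by a fixed smooth function of $t$ that equals $1$ on $J$ and vanishes for $t\ge T+1$. This does not change the solution on $J$, and (a) holds when $\varepsilon$ is small enough.
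\end{proof}

\begin{rem}
Take $g_0=k_0=e^{-t}$ and $\epsilon<e^{-T}$. Then both relaxation kernels are positive, decreasing and convex on $J$ at every point of $\Omega$. So these physical restrictions on $J$ do not prevent the loss of controllability.
\end{rem}

\section{Semilinear control problem}\label{SLCS}
We now return to \eqref{SEq}. As in \cite{AN,Ma}, the passage from the linear to the semilinear system uses Schauder's theorem. We select the control through a partition of unity, which keeps it smooth.

\begin{theorem}\label{semi}
Assume (Cd1)--(Cd3) with a quasi-analytic weight, and let $f$ satisfy Assumption \ref{H}. Then \eqref{SEq} is approximately controllable, and the controls can be taken in $C_c^\infty((0,T)\times\omega;\R^m)$.
\end{theorem}
\begin{proof}
Fix $\psi$, $w^1$ and $\epsilon$. A bounded subset of $\E_0(J)$ is equicontinuous with values in $\W$, and its averages over any fixed time interval are bounded in $\mathrm{W}^{2,p}$. So it is relatively compact in $C(J;\W)$. By Lemma \ref{wp}, the operator $\cP^{-1}:\mathrm{L}^p(J;\W)\to C(J;\W)$ is compact.

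\step{1}{Selection of the control.} Let $\mathcal{Z}=\{v\in C(J;\W):v(0)=0\}$. For $v\in\mathcal{Z}$, extended by zero to $t<0$, put $h(v)(t)=f(t,(\bar\psi+v)_t)+h_\psi(t)$. By Assumption \ref{H} and dominated convergence, $h:\mathcal{Z}\to\mathrm{L}^p(J;\W)$ is continuous and has bounded range. Thus the points $y(v)=\bar\psi(T)+\mathrm{L}_Th(v)$ lie in a compact set $\mathcal{K}\subset\W$.

Cover $\mathcal{K}$ by finitely many open balls with centres $y_i$ and radius $\epsilon/2$, and let $(\pi_i)$ be a subordinate continuous partition of unity. By Theorem \ref{lin}, there are $u_i\in C_c^\infty((0,T)\times\omega;\R^m)$ with $\|\mathrm{L}_Tu_i+y_i-w^1\|_{\W}\le\epsilon/2$. Then $u(y)=\sum_i\pi_i(y)u_i$ satisfies
\begin{equation}\label{sel}
\|\mathrm{L}_Tu(y)+y-w^1\|_{\W}\le\epsilon,\qquad y\in\mathcal{K}.
\end{equation}

\step{2}{The fixed point.} The map $v\mapsto\cP^{-1}\big[h(v)+u(y(v))\big]$ is continuous on $\mathcal{Z}$ and has relatively compact range. By Schauder's theorem it has a fixed point $v$, which belongs to $\E_0(J)$. By \eqref{red}, the function $w=\bar\psi+v$ solves \eqref{SEq} with the control $u(y(v))$. Finally, $\|w(T)-w^1\|_{\W}\le\epsilon$ by \eqref{sel}.
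\end{proof}

We can now state the characterization announced in the introduction.
\begin{theorem}\label{main}
Fix $\Omega$, $\omega$, $T$ and $p$ with $\Omega\setminus\overline\omega\ne\emptyset$. For a weight $\ell$, the following assertions are equivalent.
\begin{itemize}
\item[(a)] The series $\sum_{n\ge1}1/(n\ell_n)$ diverges.
\item[(b)] Every system \eqref{SEq}, of any size $m$, that satisfies (Cd1)--(Cd3) and Assumption \ref{H} is approximately controllable.
\item[(c)] The scalar equation \eqref{SEq} with $\mathrm{A}=\Delta$, $\mathrm{N}=0$ and $f=0$ is approximately controllable for every $g\in C_c^\infty([0,\infty)\times\Omega)$ that satisfies (Cd3).
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{semi} shows that (a) implies (b), and (c) is a special case of (b). If (a) fails, then (c) fails by Theorem \ref{neg} with $g_0=k_0=0$.
\end{proof}

\begin{rem}
The boundedness of $f$ cannot be replaced by a small Lipschitz constant. Take $p=2$ and $g_0=k_0=0$ in Theorem \ref{neg}. With zero history, the equation reads
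\[
w'=\Delta w+u+f(t,w_t),\qquad f(t,w_t)=-\int_0^t\partial_tg_1(s,\cdot)\,w_t(-s)\dd s .
\]
This $f$ is continuous, and it is Lipschitz on $\mathfrak{B}$ with constant at most $\epsilon T$. The heat equation is approximately controllable from $\omega$ on every time interval, while the perturbed equation is not. So the statement on Lipschitz perturbations in \cite[Theorem 4.4]{AN} requires an additional hypothesis.
\end{rem}

\section{Application}\label{app}
We apply the results to the conductor \eqref{CGN}, with $m=1$.

\begin{Ex}[Graded anisotropic conductors]
Let $c>0$ and the positive definite matrix $\Lambda$ be real analytic near $\overline\Omega$. Suppose that $k_1$ and the entries of $k_2$ are finite sums of terms
\[
b(x)k(t)\qquad\text{or}\qquad b(x)\,t^{-\vartheta(x)}e^{-\kappa(x)t}.
\]
Here $k\in\mathrm{L}^1(0,\infty)$ is arbitrary, and $b,\vartheta,\kappa$ are real analytic near $\overline\Omega$, with $\vartheta<1$ and $\kappa>0$. Add to the right side of \eqref{CGN} the source
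\[
f_0\Big(\int_{-\infty}^th(t-s)w(s,x)\dd s\Big),
\]
where $f_0:\R\to\R$ is bounded and continuous and $h\in\mathrm{L}^1(0,\infty)$.

The kernels extend holomorphically to a complex neighbourhood of $\overline\Omega$, where they are bounded by an integrable function of $t$. Divide the equation by $c$ and expand the divergence. Cauchy's inequalities then give (Cd1)--(Cd3) with $\ell_n=1$, and the source satisfies Assumption \ref{H}. By Theorem \ref{semi}, the temperature is approximately controllable in $\mathrm{L}^p(\Omega)$, $1<p<\infty$, from every $\omega$ and in every time.
\end{Ex}

Since Theorem \ref{UC} is local, it also applies to some discontinuous media.

\begin{Ex}[Composite conductors]
Let $\Omega_1,\dots,\Omega_M$ be disjoint connected open subsets of $\Omega$ that cover it up to a null set. Call two of them \emph{adjacent} if some ball in $\Omega$ meets both and is covered by them up to a null set. Suppose that any two are joined by a chain of adjacent ones. Assume that $c>0$, the symmetric positive definite matrix $\Lambda$, and the kernels $k_1,k_2$ are independent of $x$ on each $\Omega_j$, and that the kernels are integrable on $(0,\infty)$. We show that the states reached at time $T$ by the weak solutions of \eqref{CGN}, with zero history and controls in $\mathrm{L}^2(J\times\omega)$, are dense in $\mathrm{L}^2(\Omega)$.

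\step{1}{Weak solutions.} Write the equation as $\mathcal{Q}w=u$. For large $\re\lambda$ the transforms $\widehat k_1,\widehat k_2$ are uniformly small, so that for $v\in\mathrm{H}_0^1(\Omega)$,
\[
\Big|\int_\Omega\Big[\lambda(c+\widehat k_1)|v|^2+(\Lambda+\widehat k_2)\nabla v\cdot\nabla\bar v\Big]\dd x\Big|\ge C^{-1}\big(|\lambda|\|v\|_{\mathrm{L}^2}^2+\|\nabla v\|_{\mathrm{L}^2}^2\big).
\]
By the Lax--Milgram lemma, the transformed operator has an inverse that is holomorphic in $\lambda$. The solution with right side $\widehat h+\widehat h_1/\lambda$ satisfies
\[
|\lambda|\|\widehat w\|_{\mathrm{L}^2}+\|\nabla\widehat w\|_{\mathrm{L}^2}\le C\big(\|\widehat h\|_{\mathrm{L}^2}+\|\widehat h_1\|_{\mathrm{H}^{-1}}\big).
\]
By the Paley--Wiener theorem, the solution operator is bounded and causal. Thus, for $h\in\mathrm{L}^2(J;\mathrm{L}^2)$ and $h_1\in\mathrm{L}^2(J;\mathrm{H}^{-1})$, the equation $\mathcal{Q}w=h+1*h_1$ has a unique solution $w\in\mathrm{H}^1(J;\mathrm{L}^2)\cap\mathrm{L}^2(J;\mathrm{H}^1_0)$ with $w(0)=0$, which depends continuously on $(h,h_1)$.

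\step{2}{Crossing the interfaces.} Let $w^*\in\mathrm{L}^2(\Omega)$ be orthogonal to the reachable states. By Step 1 there are $\phi\in\mathrm{L}^2(J;\mathrm{L}^2)$ and $\Phi\in\mathrm{L}^2(J;\mathrm{H}^1_0)$ such that
\[
\int_\Omega w(T)w^*\dd x=\iint\phi\,h\dd x\dd t+\int_0^T\langle h_1,\Phi\rangle\dd t .
\]
Here $\phi=0$ on $J\times\omega$. The choice $h=-1*h_1$, with $h_1\in\mathrm{L}^2(J;\mathrm{L}^2)$, gives $\Phi(t)=\int_t^T\phi(s)\dd s$. The choice $h=0$, $h_1=\mathcal{Q}\partial_tv$ gives $\int_0^T\langle\mathcal{Q}\partial_tv,\Phi\rangle\dd t=0$ for all $v\in C_c^\infty((0,T)\times\Omega)$.

Let $U\subset\Omega$ be open and connected, and suppose that $\phi=0$ a.e.\ on $J\times(U\setminus\Omega_j)$. Then $\Phi$ and $\nabla\Phi$ also vanish a.e.\ on that set. For $v$ supported in $(0,T)\times U$ we may therefore replace $\mathcal{Q}$ by the operator $\mathcal{Q}_j$ that has the coefficients of $\Omega_j$ everywhere. An integration by parts in $t$ gives $\iint\phi\,\mathcal{Q}_jv\dd x\dd t=0$. After division by the constant value of $c$ on $\Omega_j$, Theorem \ref{UC} applies in $U$.

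We use this first with $U=\Omega_i$ for a phase that meets $\omega$, then with a ball that joins $\Omega_i$ to an adjacent $\Omega_j$, then with $U=\Omega_j$, and so on. We obtain $\phi=0$, and hence $\Phi=0$. The function $w=t^2\zeta(x)$, with $\zeta\in C_c^\infty(\Omega)$, is the solution for $h=0$ and $h_1=\mathcal{Q}\partial_tw$. Therefore $w^*=0$.
\end{Ex}

\section{Concluding remarks}
Among the Denjoy--Carleman classes in the space variable, the quasi-analytic ones are exactly those that guarantee approximate controllability of \eqref{SEq} from an arbitrary open set, and integrability in time is then enough for the kernels. This is a statement about classes. A particular kernel outside the quasi-analytic classes may well give a controllable system, as the composite conductors show. The results concern the state at time $T$, with a control that may act arbitrarily close to $T$; they do not assert that the system can be kept at rest afterwards. The proof of Lemma \ref{local} uses the instantaneous diffusion, so it does not cover the Gurtin--Pipkin equation, in which $\Lambda=0$. We also leave open the optimal cost of the controls, and the case in which $\omega$ is only a measurable set of positive measure.

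\begin{thebibliography}{99}
\bibitem{AN} S. Arora and A. K. Nandakumaran, Controllability problems of a neutral integro-differential equation with memory, arXiv preprint, July 2024.
\bibitem{AP} S. Arora and R. Ponce, Controllability problem of an evolution equation with singular memory, arXiv:2504.17566.
\bibitem{BI} V. Barbu and M. Iannelli, Controllability of the heat equation with memory, \emph{Differential Integral Equations} \textbf{13} (2000), 1393--1412.
\bibitem{CCEM} D. Cardona, S.-E. Chorfi, F. Et-tahri and L. Maniar, Controllability of nonlocal partial differential equations, arXiv:2610.38933.
\bibitem{CG} B. D. Coleman and M. E. Gurtin, Equipresence and constitutive equations for rigid heat conductors, \emph{Z. Angew. Math. Phys.} \textbf{18} (1967), 199--208.
\bibitem{DK} H. Dong and D. Kim, On the $L_p$-solvability of higher order parabolic and elliptic systems with BMO coefficients, \emph{Arch. Ration. Mech. Anal.} \textbf{199} (2011), 889--941.
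\bibitem{DHH} J. P. C. dos Santos, H. Henr\'iquez and E. Hern\'andez, Existence results for neutral integro-differential equations with unbounded delay, \emph{J. Integral Equations Appl.} \textbf{23} (2011), 289--330.
\bibitem{EHLN} M. Eller, N. Honda, C.-L. Lin and G. Nakamura, Global unique continuation from the boundary for a system of viscoelasticity with analytic coefficients and a memory term, \emph{Inverse Probl. Imaging} \textbf{16} (2022).
\bibitem{Fu} S. F\"urd\"os, Geometric microlocal analysis in Denjoy--Carleman classes, \emph{Pacific J. Math.} \textbf{307} (2020), 303--351.
\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, \emph{ESAIM Control Optim. Calc. Var.} \textbf{19} (2013), 288--300.
\bibitem{HP} A. Halanay and L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, \emph{J. Math. Anal. Appl.} \textbf{425} (2015), 194--211.
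\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} \textbf{58} (1963), 13--30.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I, II}, Springer, Berlin, 1983.
\bibitem{Jo} F. John, On linear partial differential equations with analytic coefficients. Unique continuation of data, \emph{Comm. Pure Appl. Math.} \textbf{2} (1949), 209--253.
\bibitem{LL} C. Laurent and M. L\'eautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, \emph{J. Eur. Math. Soc.} \textbf{21} (2019), 957--1069.
\bibitem{LeLo} C. G. Lefter and A. Lorenzi, Approximate controllability for an integro-differential control problem, \emph{Appl. Anal.} \textbf{91} (2012), 1529--1549.
\bibitem{Ma} N. I. Mahmudov, Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces, \emph{SIAM J. Control Optim.} \textbf{42} (2003), 1604--1622.
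\bibitem{Nu} J. W. Nunziato, On heat conduction in materials with memory, \emph{Quart. Appl. Math.} \textbf{29} (1971), 187--204.
\bibitem{Pa} L. Pandolfi, Controllability properties for equations with memory of fractional type, arXiv:1904.03940.
\bibitem{SV} D. A. Souza and R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, arXiv:2612.26463.
\bibitem{Ta} D. Tataru, Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem, \emph{Comm. Partial Differential Equations} \textbf{20} (1995), 855--884.
\bibitem{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\bibitem{ZG} X. Zhou and H. Gao, Interior approximate and null controllability of the heat equation with memory, \emph{Comput. Math. Appl.} \textbf{67} (2014), 602--613.
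\end{thebibliography}
\end{document}
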